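\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{\LARGE An Asymptotically Exact Throughput-Delay Trade-off for Robotic Message Ferrying with Short-Range Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting optimal mean delay, constant included, when $N$ robots of speed $v$ ferry data between $K$ static source-sink pairs in a unit square. Traffic is an uncoded constant-rate fluid, links do not interfere, and devices communicate when at rest at the same point. We first show that in every such network, at a fraction $\rho$ of the fleet's capacity, every policy has mean delay at least $\frac1v[\bar d+\frac{\rho\Gamma}{2(1-\rho)}]$. Here $\bar d$ is the mean source-sink distance and $\Gamma$ is a transport functional of the traffic. We then give a policy that attains this bound up to a vanishing error when $N\gg K^{2/3}$, for each fixed $\rho<1$ and uniformly over placements and feasible rates. For equal rates and independent pairs with a bounded density, we also solve two regimes with fewer robots, allowing hand-offs between robots. If $K^{1/2}\ll N\ll K^{2/3}$, the optimal delay tends to $\frac1v[\bar d+\frac{\rho\Gamma}{2(1-2\rho)}]$ below half capacity and diverges from half capacity on. If $N\ll K^{1/2}$, it diverges at every fixed load. Without hand-offs, the first law also holds for distance-dependent rates and communication in motion, provided the network is sparse relative to the radio range.
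\end{abstract}

\section{Introduction}

Grossglauser and Tse~\cite{gt} showed that mobile relays can keep per-flow throughput constant as a wireless network grows. The price is delay, and for random mobility the order of that price is well understood~\cite{emps}. When the relays are robots~\cite{zaz}, their motion is part of the design, and one wants the smallest delay that any choice of trajectories can give at a required throughput.

Wang, Gasparri and Krishnamachari~\cite{wgk} studied $K$ static source-sink pairs served by $N$ robots. They found the capacity region, and observed that a fleet proportional to $K$ gives constant per-flow throughput with bounded delay. Their backpressure algorithm approaches capacity as its epochs lengthen, and they asked how to support the whole region without delay inefficiency. To answer this one must know the optimal delay. The bounds we know of for related ferrying models give its order of magnitude, often within a restricted class of policies~\cite{wsd08,wsd06,cm}.

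This paper finds the limiting value for constant-rate traffic and non-interfering short-range links. Theorem~\ref{thm:lower} is a lower bound for every finite network and every policy. Theorem~\ref{thm:upper} shows that at each fixed load the bound is asymptotically attained when $N\gg K^{2/3}$, that is, when $N/K^{2/3}\to\infty$. This includes the proportional fleets of~\cite{wgk}, with arbitrary node positions and unequal rates. The optimal robots carry point-to-point batches, whose size is proportional to the square root of a trip length adjusted for empty travel.

For random networks with equal rates, Theorem~\ref{thm:random} gives the limit for all fleet sizes away from the two critical orders $K^{1/2}$ and $K^{2/3}$. Between them, bounded delay forces almost every bit to change robots, and this costs exactly half the capacity. Theorem~\ref{thm:radio} carries the first law over to the distance-dependent rates of~\cite{wgk} in sparse networks.

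\section{Problem Formulation}

All devices lie in $\Omega=[0,1]^2$. Flow $i\in\{1,\dots,K\}$ has its own source at $x_i$ and its own sink at $y_i$, and $d_i=|x_i-y_i|$. Data is a fluid that arrives at source $i$ at a constant rate $\lambda_i>0$. Robot $j\in\{1,\dots,N\}$ follows a path $z_j(t)$ in continuous time with speed at most $v$.

A link joins a robot to a static node or to another robot. Until Section~\ref{sec:radio}, the two ends must be at rest at the same point. A link carries data at rate at most $R_{\max}$, and each device takes part in one link at a time. As in~\cite{wgk}, links do not interfere, buffers are unlimited, data is not coded, and static nodes do not talk to each other.

We choose units so that $R_{\max}=v=1$. For a general speed, all delays below are divided by $v$. Put
\begin{equation}
\Lambda=\sum_i\lambda_i,\qquad \rho=\frac{2\Lambda}{N}.
\end{equation}
The capacity region of~\cite{wgk} is given by $\rho<1$ and $\lambda_i<1$ for all $i$. We assume these inequalities throughout.

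A \emph{bit} is a flow index together with an arrival time, and the bits of flow $i$ have measure $\lambda_i\,dt$. A delivered bit travels in finitely many successive \emph{legs}, at least one. A leg is a closed time interval spent on board one robot. Between legs the bit is handed to another robot or stored at a static node. If copies are made, we follow the first copy delivered.

A \emph{policy} is any measurable choice of paths and legs that obeys the link rules. In particular, for each robot and each Borel set $E$ of times, the measure of its legs that start in $E$ plus the measure of those that end in $E$ is at most the time it rests during $E$. A policy is \emph{direct} if every bit has one leg, as in~\cite{wgk}.

Let $Q(t)$ be the amount of undelivered data at time $t$, with $Q(0)=0$. Following Little's law, the mean delay is
\begin{equation}
D=\limsup_{H\to\infty}\frac1{\Lambda H}\int_0^HQ(t)\,dt .
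\end{equation}
We write $D^*$ for its infimum over all policies.

\section{Delay Analysis}

Let $\Phi$ be the set of $1$-Lipschitz functions on $\Omega$ that vanish at the origin. It is convex, and compact in the uniform norm. For $\phi\in\Phi$ define
\begin{equation}
c_\phi(x,y)=|x-y|+\phi(y)-\phi(x).
\end{equation}
This cost lies in $[0,2|x-y|]$ and satisfies the triangle inequality. One can read $\phi$ as a price that charges a trip for leaving a robot where robots are not needed. Define
\begin{equation}\label{eq:gamma}
\bar d=\sum_i\frac{\lambda_i}{\Lambda}d_i,\qquad
\Gamma=\max_{\phi\in\Phi}\Big(\sum_i\frac{\lambda_i}{\Lambda}\sqrt{c_\phi(x_i,y_i)}\Big)^2,
\end{equation}
and, for $h\in\{1,2\}$ with $h\rho<1$,
\begin{equation}
F_h=\bar d+\frac{\rho\,\Gamma}{2(1-h\rho)} .
\end{equation}

A robot that carries little data must travel a great deal. A robot that carries much data delays all of it whenever it stops to load or unload. The first lemma quantifies this conflict for an arbitrary interleaving of pickups and deliveries.

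\begin{lemma}\label{lem:interval}
Let $(I_e)$ be a measurable family of closed intervals in $[0,H]$, indexed by a space with a finite measure $\nu$. Let $m(E)$ be the $\nu$-measure of the intervals that start in $E$ plus that of the intervals that end in $E$. For every finite measure $\sigma$ on $[0,H]$,
\[
\Big(\int\sqrt{\sigma(I_e)}\,d\nu(e)\Big)^2\le\sigma([0,H])\int m(I_e)\,d\nu(e).
\]
\end{lemma}

\begin{IEEEproof}
Let $g(e)=\nu\{e':I_{e'}\cap I_e\ne\emptyset\}$, and let $\chi(e,e')\in\{0,1,2\}$ count the endpoints of $I_{e'}$ that lie in $I_e$. If two intervals meet, then the later start and the earlier end lie in both, so $\chi(e,e')+\chi(e',e)\ge2$. Integrating over both indices gives
\begin{equation}\label{eq:pairs}
\int m(I_e)\,d\nu=\iint\chi\,d\nu\,d\nu\ge\int g\,d\nu .
\end{equation}
Let $q(t)=\nu\{e:t\in I_e\}$. If $t\in I_e$ then $g(e)\ge q(t)$. Hence, for $\epsilon>0$,
\begin{align*}
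\int\frac{\sigma(I_e)}{g(e)+\epsilon}\,d\nu
&\le\iint\frac{\mathbf 1\{t\in I_e\}}{q(t)+\epsilon}\,d\sigma(t)\,d\nu(e)\\
&=\int\frac{q}{q+\epsilon}\,d\sigma\le\sigma([0,H]).
\end{align*}
By Cauchy--Schwarz, the left side of the claim is at most $\sigma([0,H])\int(g+\epsilon)\,d\nu$. Let $\epsilon\to0$ and use~\eqref{eq:pairs}.
\end{IEEEproof}

We apply this to each robot, with $\sigma$ measuring its priced travel. In integrals over bits, $d$ and $c_\phi$ are evaluated at the bit's source and sink.

\begin{lemma}\label{lem:fleet}
Fix a policy, $\phi\in\Phi$, and a measurable set $B$ of bits delivered by time $H$. Let $Y$ be the total measure of their legs, and $Z$ the integral over $B$ of the time spent on board robots. Then
\begin{equation}\label{eq:fleet}
\Big(Z-\int_Bd\Big)\big(N(H+\sqrt2)-2Y\big)\ge\Big(\int_B\sqrt{c_\phi}\Big)^2,
\end{equation}
and both factors on the left are nonnegative.
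\end{lemma}

\begin{IEEEproof}
Let $\nu_j$ be the measure on the legs of $B$ carried by robot $j$, and let $m_j$ be its endpoint measure. The link rules and the speed limit give
\begin{equation}\label{eq:budget}
dm_j+|\dot z_j|\,dt\le dt .
\end{equation}
Define $d\sigma_j=\big(|\dot z_j|+(\phi\circ z_j)'\big)\,dt$. This measure is nonnegative because $\phi$ is $1$-Lipschitz. For a leg $I=[\alpha,\beta]$ of robot $j$,
\begin{align}
\beta-\alpha&\ge|z_j(\beta)-z_j(\alpha)|+m_j(I),\label{eq:leg1}\\
\sigma_j(I)&\ge c_\phi(z_j(\alpha),z_j(\beta)).\label{eq:leg2}
\end{align}
Each leg of a bit starts where the previous one ended. Summing~\eqref{eq:leg1} over legs and using the triangle inequality,
\begin{equation}\label{eq:a}
Z-\int_Bd\ \ge\ \sum_j\int m_j(I_e)\,d\nu_j .
\end{equation}
By~\eqref{eq:budget}, $\sigma_j([0,H])\le H-m_j([0,H])+\sqrt2$. Every leg has two endpoints, so
\begin{equation}\label{eq:b}
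N(H+\sqrt2)-2Y\ \ge\ \sum_j\sigma_j([0,H]).
\end{equation}
By~\eqref{eq:leg2}, the triangle inequality for $c_\phi$ and subadditivity of the square root,
\[
\int_B\sqrt{c_\phi}\le\sum_j\int\sqrt{\sigma_j(I_e)}\,d\nu_j .
\]
Apply Lemma~\ref{lem:interval} to each term and then Cauchy--Schwarz over $j$. The square of this sum is at most the product of the right sides of~\eqref{eq:a} and~\eqref{eq:b}.
\end{IEEEproof}

The first main result follows.

\begin{theorem}\label{thm:lower}
In the model of Section II, for all $K$ and $N$, all node positions and all rates in the capacity region, every policy has
\[
D\ \ge\ F_1=\bar d+\frac{\rho\,\Gamma}{2(1-\rho)} .
\]
\end{theorem}

\begin{IEEEproof}
Assume $D<\infty$. The backlog falls at rate at most $N$. So if $Q(H)\ge\epsilon H$, the integral of $Q$ up to time $H+\epsilon H/N$ is at least $\epsilon^2H^2/(2N)$. This cannot happen for arbitrarily large $H$, and therefore $Q(H)=o(H)$.

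Let $B$ be the set of all bits delivered by time $H$. It contains $\lambda_iH-o(H)$ of flow $i$. Also $Y\ge\Lambda H-o(H)$ and $Z\le\int_0^HQ\le\Lambda H(D+o(1))$. Use a maximizing $\phi$ in~\eqref{eq:fleet}, divide by $(\Lambda H)^2$ and let $H\to\infty$. We get $(D-\bar d)(2/\rho-2)\ge\Gamma$.
\end{IEEEproof}

\begin{remark}
The proof counts only time on board. A policy with delay close to $F_1$ must therefore keep almost all of its backlog in the robots and almost none at the sources.
\end{remark}

\subsection{An Example}

Suppose the traffic pattern is unchanged when sources and sinks are exchanged. Since $\sqrt{d+u}+\sqrt{d-u}\le2\sqrt d$, the price $\phi=0$ is optimal, and $\Gamma$ is the square of the mean of $\sqrt{d_i}$. At the other extreme, if all traffic goes one way between two sites at distance $d$, then $\Gamma=2d$.

For many independent uniform sources and sinks with equal rates, numerical integration gives $\bar d\approx0.521$ and $\Gamma\approx0.487$. Thus
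\[
F_1\approx0.521+0.244\,\frac{\rho}{1-\rho}.
\]
Compare the schedule of~\cite{wgk} in which $N=2K$ and the two robots of each flow swap ends every $T$ time units. With no transfer in motion, the delay formula in that paper becomes $d_i+(1+\rho)T/2$, subject to $T\ge d_i/(1-\rho)$. With a common $T$, its excess over $\bar d$ is more than five times that of $F_1$ at every load. With $T$ tuned to each flow, it is still more than twice as large.

\subsection{Relation to Earlier Delay Bounds}

The closest earlier work is the following.

\begin{itemize}
\item Waisanen, Shah and Dahleh study Poisson messages with random endpoints. They obtain the order of the delay for separable policies~\cite{wsd08}, and they also treat relaying between vehicles~\cite{wsd06}. Our two ways of grouping flows in Section IV have counterparts in their policies. Our lower bounds assume no structure of the policy and are sharp in the constant.

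\item \c{C}elik and Modiano~\cite{cm} find the optimal delay within a constant factor for wireless data gathering. There a message leaves the system once collected, so it is never delayed on board.

\item Treleaven, Pavone and Frazzoli~\cite{tpf} show that empty travel enters the stability condition for unit-capacity vehicles as a Wasserstein distance. Our $\phi$ is the corresponding dual variable. It appears under a square root because batch sizes, and hence the imbalance of vehicles, are chosen by the policy.

\item Square-root rules for dispatching on a given route are classical~\cite{newell}. Lemma~\ref{lem:interval} is what rules out an improvement by mixing routes. Its second step is an interval version of the Caro--Wei inequality~\cite{as}.
\end{itemize}

\section{Square-Root Batch Control}

We now construct a policy with at most $h$ legs per bit and delay close to $F_h$. It bundles nearby flows into \emph{lanes} of rate just below one, so that a robot can load fresh data at almost full speed. Robots then serve each lane in shifts.

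Let $\eta\le1/4$ be a power of $1/2$. Divide time into epochs of length $T=\eta$. Divide $\Omega$ into \emph{zones}, which are dyadic squares of side $\eta^3$, and put a \emph{depot} at the center of each.

\subsection{Lanes}

Give flow $i$ the weight $w_i=\lambda_i+a$, where $a=\eta\Lambda/K<\eta$. The weights sum to $(1+\eta)\Lambda$. Suppose the flows are partitioned into at most $\eta\Lambda$ groups.

A flow with $w_i>1-\eta$ gets a \emph{private} lane, in which its \emph{share} is $1$. The other flows of each group are packed by McNaughton's wrap-around rule~\cite{mcn}. Lay intervals of lengths $w_i$ end to end, and cut at the multiples of $1-\eta$. Each piece is a \emph{shared} lane, and a flow's share is the length of its interval in that piece.

The shares in a lane sum to at most $1$, and the shares of flow $i$ sum to more than $\lambda_i$. The number of lanes is at most
\begin{equation}\label{eq:lanes}
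\frac{1+\eta}{1-\eta}\Lambda+\eta\Lambda\le(1+4\eta)\Lambda .
\end{equation}

\begin{lemma}\label{lem:round}
Suppose the sources of each group lie in a square of side $\delta$ within one zone, and $\delta/\sqrt a\le\eta^2/20$. Then each shared lane has a \emph{round} of duration $T$, starting and ending at the depot, in which a robot rests at each source of the lane for $T$ times that flow's share. When all rounds run together, no source is used by two of them at once. The same holds with sinks in place of sources.
\end{lemma}

\begin{IEEEproof}
Any $m$ points in a square of side $\delta$ lie on a path of length at most $7\delta\sqrt m$ with prescribed first and last points. Indeed, sweeping $\lceil\sqrt m\rceil$ strips with a detour to each point costs at most $\delta(2\sqrt m+2)$, and the prescribed ends add at most $2\sqrt2\delta$. A shared lane has at most $1/a+2\le2/a$ flows, so its sources lie on such a path of length at most $\eta^2/2$.

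Begin serving the lane's first flow at time $\eta^3$. If it has several flows, follow the path and finish serving the last one at time $T-\eta^3$. This is possible because $(1-\eta)T+\eta^2/2\le T-2\eta^3$. The two margins of length $\eta^3$ suffice for the trips from and to the depot.

A flow that is split lies in exactly two lanes. It is the last of several flows in one lane and the first in the next. Its two visits are at opposite ends of $[\eta^3,T-\eta^3]$, and their total length is $w_iT\le T-2\eta^3$. So they do not overlap.
\end{IEEEproof}

\subsection{Loading and Unloading}

Let $\delta$ be a power of $1/2$, chosen below, and call the dyadic squares of side $\delta$ \emph{cells}.

For $h=1$, take $\eta\Lambda/16<\delta^{-4}\le\eta\Lambda$ and group the flows by source cell and sink cell. Then
\begin{equation}\label{eq:d1}
\delta/\sqrt a\le2K^{1/2}(\eta\Lambda)^{-3/4}.
\end{equation}

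For $h=2$, take $\eta^7\Lambda/4<\delta^{-2}\le\eta^7\Lambda$ and group the flows by source zone and sink cell. There are $\eta^{-6}$ zones, so there are again at most $\eta\Lambda$ groups. Also form a second partition, by source cell alone, and call its shared lanes \emph{collecting lanes}. Now
\begin{equation}\label{eq:d2}
\delta/\sqrt a\le2\eta^{-4}K^{1/2}/\Lambda .
\end{equation}

Recall that $\Lambda=\rho N/2$. Suppose $N/K^{2/3}$ (for $h=1$) or $N/K^{1/2}$ (for $h=2$) is large enough in terms of $\rho$ and $\eta$. Then $\delta\le\eta^3$, and by~\eqref{eq:d1} and~\eqref{eq:d2} Lemma~\ref{lem:round} supplies all the rounds used below. A ``lane'' without qualification belongs to the first partition.

In every epoch each lane has one loading robot and one unloading robot. For a private lane these rest at the source and at the sink. For a shared lane the unloading robot makes the round of the sinks, and if $h=1$ the loading robot makes the round of the sources. A source sends the data it held at the start of the epoch, up to $T$ times the sum of its shares, and splits it in proportion to these shares.

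If $h=2$, the loading robot of a shared lane rests at the depot of the source zone. Each collecting lane has two further robots that alternate. In each epoch one of them makes the round of the sources, while the other rests at the depot and hands over what it collected in the previous epoch. It splits the data of each flow among that flow's lanes in proportion to their shares.

At each depot the amounts to be handed over form a nonnegative matrix with row and column sums at most $T$. By the Birkhoff--von Neumann theorem~\cite{schrijver}, such a matrix is a nonnegative combination of matchings with total coefficient at most $T$. The hand-offs therefore fit into one epoch, with each robot using one link at a time.

\subsection{The Policy}

The \emph{class} $k$ of a lane is the pair $(u_k,u_k')$ of depots of its source and sink zones. Let $n_k$ be the number of lanes of class $k$, and write $\ell_k=|u_k-u_k'|$ and $c_\phi(k)=c_\phi(u_k,u_k')$. The square-root batch ferrying (SRBF) policy is as follows.

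\begin{itemize}
\item \emph{Prices.} Choose $\phi^*\in\Phi$ to maximize $\sum_kn_k\sqrt{c_\phi(k)+5T}$. This is a concave program in the values of $\phi$ at the depots. Put $s_k=\sqrt{c_{\phi^*}(k)+5T}$.

\item \emph{Batch lengths.} Put
\[
b_k=T\Big\lceil\frac{\theta s_k}{T}\Big\rceil,\qquad
\theta=\frac{\rho\,(\sqrt\Gamma+\eta^{1/4})}{2(1-h\rho)} .
\]

\item \emph{Shifts.} The $l$th lane of class $k$ begins a shift at each time congruent to $lT$ modulo $b_k$. At most $f_k=\lceil n_kT/b_k\rceil$ shifts of class $k$ begin in any epoch.

\item \emph{Missions.} In every epoch exactly $f_k$ robots leave $u_k$ on a mission of class $k$. A robot takes one epoch to reach a lane whose shift is about to begin, and loads for time $b_k$. It takes time $t_k=T\lceil\ell_k/T\rceil+T$ to cross to the sink side. It unloads for time $b_k$, delivering in its $r$th unloading epoch what it took in its $r$th loading epoch. It then takes one epoch to reach $u_k'$. A robot not needed for a shift goes empty to $u_k'$ in the same total time.

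\item \emph{Returns.} In every epoch the robots that finish missions are sent to the depots where missions start. They follow a fixed integral transport plan of least total distance, with supply $f_k$ at $u_k'$ and demand $f_k$ at $u_k$ for each $k$. Trip times are rounded up to whole epochs.
\end{itemize}

The shifts of a lane tile the time axis, and so do their translates by $b_k+t_k$. Each lane thus has exactly one loading and one unloading robot in each epoch, as required.

\begin{theorem}\label{thm:upper}
Let $h\in\{1,2\}$, $0<\rho<1/h$ and $\epsilon>0$. There is a constant $C=C(\rho,\epsilon)$ with the following property. Consider any network of Section II with load $\rho$, with $N\ge CK^{2/3}$ if $h=1$ and $N\ge CK^{1/2}$ if $h=2$. For a suitable $\eta$, SRBF uses at most $N$ robots and has $D\le F_h+\epsilon$. In particular, if $N\ge CK^{2/3}$ then
\[
F_1\le D^*\le F_1+\epsilon,
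\]
and the upper bound is achieved by a direct policy.
\end{theorem}

\begin{IEEEproof}
Let $S=\sum_kn_ks_k$. We bound $S$, then the number of robots, and then the delay.

Let $\Lambda_k$ be the total arrival rate of class $k$. Then $\Lambda_k\le n_k$, and $\sum_k(n_k-\Lambda_k)\le4\eta\Lambda$ by~\eqref{eq:lanes}. For a flow $i$ of class $k$ we have $c_{\phi^*}(k)\le c_{\phi^*}(x_i,y_i)+2\sqrt2\eta^3$, so
\[
s_k\le\sqrt{c_{\phi^*}(x_i,y_i)}+\sqrt{6\eta}.
\]
Since also $s_k\le3$,
\begin{equation}\label{eq:S}
S\le\sum_k\Lambda_ks_k+12\eta\Lambda\le\Lambda(\sqrt\Gamma+9\sqrt\eta).
\end{equation}

For any $\phi\in\Phi$, the price objective has a nonpositive derivative at $\phi^*$ in the direction $\phi-\phi^*$. This says $\sum_kn_k(c_\phi(k)-c_{\phi^*}(k))/s_k\le0$, or equivalently
\begin{equation}\label{eq:foc}
\sum_kn_k\frac{c_\phi(k)+5T}{s_k}\le S\qquad\text{for all }\phi\in\Phi .
\end{equation}

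A transport problem with integral supplies and demands has an integral optimal plan~\cite{schrijver}. By Kantorovich--Rubinstein duality~\cite{villani}, the total distance of our plan equals
\[
\max_{\phi\in\Phi}\sum_kf_k\big(\phi(u_k')-\phi(u_k)\big).
\]
At every depot and every epoch boundary, as many robots arrive as leave. An activity of duration $t$ that is launched once per epoch occupies $t/T$ robots. A mission lasts at most $2b_k+\ell_k+4T$, and rounding adds at most $T$ to each return trip. So the number $N'$ of robots on missions and returns satisfies
\[
N'\le\max_{\phi\in\Phi}\sum_k\frac{f_k}{T}\big(2b_k+c_\phi(k)+5T\big).
\]
Now use $f_k/T\le n_k/b_k+1/T$, then $b_k\ge\theta s_k$, and then~\eqref{eq:foc}. This gives
\begin{equation}
N'\le2\sum_kn_k+\frac S\theta+C_1 .
\end{equation}
The constant $C_1$ depends only on $\rho$ and $\eta$, since there are at most $\eta^{-12}$ classes and $b_k$ is bounded in terms of $\rho$.

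We have $\Gamma\le2\sqrt2$. Take $\eta$ so small that $9\sqrt\eta\le\eta^{1/4}/2$ and $(2\sqrt2)^{1/2}+\eta^{1/4}\le2$. By~\eqref{eq:S},
\begin{align*}
\frac S\theta&\le N(1-h\rho)\frac{\sqrt\Gamma+9\sqrt\eta}{\sqrt\Gamma+\eta^{1/4}}\\
&\le N(1-h\rho)\big(1-\tfrac14\eta^{1/4}\big).
\end{align*}
By~\eqref{eq:lanes}, $2\sum_kn_k\le(1+4\eta)\rho N$. If $h=2$, the collecting robots number at most $(1+4\eta)\rho N$ as well. The whole fleet is therefore at most
\[
N+4\eta N-\tfrac14(1-h\rho)\eta^{1/4}N+C_1 .
\]
This is at most $N$ when $\eta$ is small in terms of $\rho$, and $N$ is large in terms of $\rho$ and $\eta$.

The robots reach their places in the timetable in finite time and start it with empty buffers. The shares of flow $i$ sum to more than $\lambda_i$, so the initial backlog clears in finite time. From then on, a bit that arrives in one epoch leaves its source in the next. It boards a mission robot at most $h$ epochs after its arrival epoch. It is delivered in the epoch that lies $b_k+t_k$ later. Its delay is thus at most
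\[
b_k+t_k+3T\le\theta s_k+d_i+7\eta .
\]
Averaging over flows, and using $\Lambda_k\le n_k$ and~\eqref{eq:S},
\[
D\le\bar d+\frac{\rho(\sqrt\Gamma+\eta^{1/4})(\sqrt\Gamma+9\sqrt\eta)}{2(1-h\rho)}+7\eta .
\]
This is at most $F_h+\epsilon$ when $\eta$ is small in terms of $\rho$ and $\epsilon$. Fix such an $\eta$, and then choose $C$ large enough for the conditions on $N$ above.
\end{IEEEproof}

\begin{remark}
Constant arrival rates need not be known in advance. They can be read from the growth of the source queues before the timetable starts, and the resulting backlog clears as in the proof. Once the timetable has been distributed, the robots need a common clock but no central scheduler.
\end{remark}

\section{Delay Analysis for Random Networks}

We next show that $F_2$ is also an exact optimum, and that the exponents in Theorem~\ref{thm:upper} cannot be lowered. In this section the pairs $(x_i,y_i)$ are independent samples from a fixed density on $\Omega^2$ that is bounded by $f_{\max}$. The load $\rho\in(0,1)$ is fixed, $N\le2K$, and all rates equal $\rho N/(2K)$.

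A short path visits few sources and even fewer complete pairs. Gupta et al.~\cite{ghnr} used a bound of this kind to separate preemptive from non-preemptive dial-a-ride. We need a version without logarithmic factors.

\begin{lemma}\label{lem:paths}
For each $L\ge1$ there is a constant $C_L$, depending also on $f_{\max}$, such that the following holds with probability tending to one. Every path in $\Omega$ of length at most $L$ visits at most $C_LK^{1/2}$ static nodes, and visits both ends of at most $C_LK^{1/3}$ flows.
\end{lemma}

\begin{IEEEproof}
Let $p=1$ when counting sources or sinks, and $p=2$ when counting pairs. Divide $\Omega$ into an $m\times m$ grid, where $m=\lceil K^{1/(p+1)}\rceil$. Mark the path at the multiples of $1/m$ in arc length, repeating the last mark to obtain $\lfloor Lm\rfloor+1$ marks. Successive marks lie in equal or neighboring grid squares. So there are at most $m^29^{Lm}\le e^{5Lm}$ possible sequences of marked squares.

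The path lies in the union $A$ of the $3\times3$ blocks around these squares, which has area at most $18L/m$. Fix a sequence, and let $X$ count the sources in $A$, the sinks in $A$, or the pairs in $A\times A$. Then $X$ is binomial with mean at most
\[
Kf_{\max}(18L/m)^p\le f_{\max}(18L)^pm .
\]
Since $\mathbb Ee^X\le e^{2\mathbb EX}$, we have $\Pr(X\ge2\mathbb EX+6Lm)\le e^{-6Lm}$. A union bound over the sequences completes the proof.
\end{IEEEproof}

Let $\bar d_\infty$ and $\Gamma_\infty$ be defined by~\eqref{eq:gamma}, with expectations under the density in place of averages.

\begin{theorem}\label{thm:random}
For these random networks, with the links and hand-offs of Section II, the following limits hold in probability as $K\to\infty$.
\begin{itemize}
\item[(a)] If $N\gg K^{2/3}$, then $D^*\to\bar d_\infty+\dfrac{\rho\,\Gamma_\infty}{2(1-\rho)}$.
\item[(b)] If $K^{1/2}\ll N\ll K^{2/3}$, then $D^*\to\bar d_\infty+\dfrac{\rho\,\Gamma_\infty}{2(1-2\rho)}$ for $\rho<1/2$, and $D^*\to\infty$ for $\rho\ge1/2$.
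\item[(c)] If $N\ll K^{1/2}$, then $D^*\to\infty$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The functions $\sqrt{c_\phi}$ with $\phi\in\Phi$ form a compact set in the uniform norm. The law of large numbers, applied to finite nets of this set, gives $\Gamma\to\Gamma_\infty$ in probability. Likewise $\bar d\to\bar d_\infty$. Taking $\phi=0$ shows that $\Gamma_\infty>0$. Theorem~\ref{thm:upper} now gives (a) and the upper bound in (b).

Fix $\tau\ge1$ and work on the event of Lemma~\ref{lem:paths} with $L=2\tau$. Consider a bit that arrives during $[k\tau,(k+1)\tau)$ and has delay at most $\tau$. Its whole journey lies in $[k\tau,(k+2)\tau]$, during which each robot follows a path of length at most $L$.

The source of such a bit lies on one of these $N$ paths. The rates are equal, so such bits form a fraction at most $C_LNK^{-1/2}$ of the arrivals in the window. Hence $D\ge\tau(1-C_LNK^{-1/2})$ for every policy. Since $\tau$ is arbitrary, (c) follows.

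If the bit also has only one leg, then its source and sink lie on the same path. Such bits form a fraction at most $C_LNK^{-2/3}$. Now fix $M$ and consider any policy with $D\le M$. Among the bits delivered by time $H$, those with delay above $\tau$ have measure at most $(M/\tau+o(1))\Lambda H$. So the bits with one leg have measure at most $(\xi+o(1))\Lambda H$, where
\[
\xi=M/\tau+C_LNK^{-2/3}.
\]
All other delivered bits have at least two legs, so $Y\ge(2-\xi-o(1))\Lambda H$. Using this bound in the proof of Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:two}
(D-\bar d)(1-2\rho+\rho\xi)\ge\rho\Gamma/2,
\end{equation}
with both factors nonnegative.

In case (b) we can make $\xi$ arbitrarily small by taking $\tau$ large and then $K$ large. If $\rho<1/2$, choose $M$ above the claimed limit, and~\eqref{eq:two} gives the matching lower bound. If $\rho\ge1/2$, then~\eqref{eq:two} implies $M\xi\ge\Gamma/2$, which fails for small $\xi$. So for each $M$, with probability tending to one, no policy has $D\le M$.
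\end{IEEEproof}

\section{Delay under Distance-Dependent Rates}\label{sec:radio}

We return to the links of~\cite{wgk}. A robot, moving or not, may communicate with a static node at distance $s$ at rate $R(s)$, where $R$ is nonincreasing and $R(0)=1$. Each device still uses one link at a time, and policies are direct. SRBF with $h=1$ remains feasible, so only the lower bound needs a new proof.

Let $n^*$ be the largest number of static nodes on a path of length at most $3$. Call a sequence of networks \emph{sparse} if radii $r>0$ can be chosen so that $rn^*\to0$ and $R(r)\to0$. The function $R$ may vary along the sequence.

For example, take a fixed radio whose rate tends to zero with distance. Place the pairs at random as in Section V, in a square whose physical side grows faster than $\sqrt K$, and rescale to $\Omega$. Lemma~\ref{lem:paths} gives $n^*=O(\sqrt K)$ with probability tending to one, so both conditions hold in probability.

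\begin{theorem}\label{thm:radio}
Along a sparse sequence of networks with fixed load $\rho\in(0,1)$, the optimal delay over direct policies is at least $F_1-o(1)$. If also $N\gg K^{2/3}$, it equals $F_1+o(1)$.
\end{theorem}

\begin{IEEEproof}
Let $U$ be the union of the closed discs of radius $r$ around the static nodes. Let $d'(x,y)$ be the infimum, over Lipschitz paths in $\Omega$ from $x$ to $y$, of the length lying outside $U$. This is a pseudometric. Put $\zeta=2rn^*$. We claim that if $\zeta\le1/2$, then
\begin{equation}\label{eq:collapse}
|x-y|-\zeta\le d'(x,y)\le|x-y| .
\end{equation}

Only the first inequality needs proof. It suffices to consider a path whose length outside $U$ is $L\le\sqrt2$. Follow it to the first disc it meets, skip to its last moment in that disc, and repeat with the discs not yet used. This lists distinct discs. The polygon from $x$ through the first $t$ of their centers has length at most $L+2rt$. If more than $n^*$ discs were listed, then $n^*+1$ nodes would lie on a path of length at most $\sqrt2+2\zeta<3$, which is impossible. Continuing the polygon to $y$ gives $|x-y|\le L+\zeta$, and~\eqref{eq:collapse} follows.

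Let $\phi$ attain the maximum in~\eqref{eq:gamma}, and put
\[
\psi(x)=\min_{z\in\Omega}\big(\phi(z)+d'(x,z)\big).
\]
Then $\psi$ is $1$-Lipschitz for $d'$, and $\phi-\zeta\le\psi\le\phi$ by~\eqref{eq:collapse}. So the cost $c'(x,y)=d'(x,y)+\psi(y)-\psi(x)$ is nonnegative and at least $c_\phi(x,y)-2\zeta$.

Fix a direct policy with $D<\infty$. Let $B$ consist of the bits delivered by time $H$ that were loaded within distance $r$ of their source and unloaded within distance $r$ of their sink. The other delivered bits have measure at most $NR(r)H=\beta\Lambda H$, where $\beta=2R(r)/\rho$.

The legs of $B$ start and end only while the robot is in $U$. Hence~\eqref{eq:budget} holds with $|\dot z_j|$ replaced by $|\dot z_j|\mathbf 1\{z_j\notin U\}$. The integral of this reduced speed over any time interval bounds the displacement in $d'$, and therefore also the change in $\psi$. A point within distance $r$ of a node is at $d'$-distance zero from it. The proof of Lemma~\ref{lem:fleet} thus applies with the reduced speed and with $d'$, $\psi$, $c'$ in place of $d$, $\phi$, $c_\phi$. Letting $H\to\infty$ as in Theorem~\ref{thm:lower} gives
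\begin{multline*}
\big(D-\bar d+\zeta+\sqrt2\beta\big)\Big(\frac2\rho-2+2\beta\Big)\\
\ge\Big(\max\big\{0,\sqrt\Gamma-\sqrt{2\zeta}-2\beta\big\}\Big)^2 .
\end{multline*}
Both $\zeta$ and $\beta$ tend to zero, and $\Gamma$ is bounded. This proves the lower bound, and Theorem~\ref{thm:upper} gives the upper bound.
\end{IEEEproof}

\section{Conclusions}

For constant-rate traffic and non-interfering short-range links, a fleet with $N\gg K^{2/3}$ has the asymptotically exact throughput-delay curve
\[
D^*=\frac1v\Big[\bar d+\frac{\rho\,\Gamma}{2(1-\rho)}+o(1)\Big]
\]
at each fixed load, and square-root batches attain it. Multi-stop routes, hand-offs and storage at static nodes cannot improve it. In random networks with equal rates and $K^{1/2}\ll N\ll K^{2/3}$, the pole of the curve moves from full capacity to half capacity.

Several questions remain. We have not determined the limits at the critical orders $N\asymp K^{1/2}$ and $N\asymp K^{2/3}$, where local tours should contribute to the constant. Our results do not cover dense networks, in which a moving robot is always within range of some node. It would also be useful to attain the same curve with a feedback rule that tracks time-varying traffic.

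\end{document}
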